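\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Comm}{\mathrm{Comm}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{The Value of Ensembling in Realizable Federated Classification:\\ A Near-Tight Tradeoff between Voters and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a majority vote of $K$ models can improve on a single model in federated learning (FL) at equal communication. We study binary classification in which some model of the class fits all clients, $K$ is a fixed odd number, and a bit or an example costs one unit. With between two and polylogarithmically many clients, the worst-case cost of reaching test error $\eps$ for classes of VC dimension of order $d$ is $\tilde\Theta(d\,\eps^{-2/(K+1)})$. The lower bound holds for all interactive randomized protocols, with unlimited local data and computation.

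With at least logarithmically many clients, the same exponent holds for fixed ReLU architectures whose first hidden layer is narrower than the second and sufficiently narrower than the input. This follows from a general theorem: one Helly-type number lower bounds the cost of any aggregation rule of finite VC dimension, and on finite input spaces determines it up to a factor $d$ and logarithms. Finally, for data on a $p$-dimensional algebraic set of bounded degree, $2p+1$ voters bring the cost of every fixed ReLU architecture down to $\mathrm{polylog}(1/\eps)$, while $2p-1$ voters need not.
\end{abstract}

\section{Introduction}
In federated learning, clients with different data distributions train a common predictor through a server, and communication is the scarce resource \cite{fedavg}. Shi, Lai, Al Kontar and Chowdhury \cite{shi} proposed to spend that resource on $K$ models instead of one. Their experiments with Fed-ensemble support two claims: an ensemble generalizes better than a single model at the same communication, and its advantage grows with the heterogeneity of the clients.

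Their analysis treats the kernel regime, where averaging reduces the variance caused by initialization. It compares $K$ runs of one algorithm with a single run, so it leaves open whether a better single-model algorithm would close the gap. Moreover, its limiting Gaussian process does not depend on how the data are split among clients.

In this paper we compare the best protocol that outputs $K$ voters with the best protocol that outputs one model. We assume that a perfect single model exists and that each client knows its own distribution exactly. Any gain from ensembling must then come from communication. Both claims turn out to hold in the worst case. For models described by about $d$ bits, a budget $B\gg d$, and a few clients within total variation distance $\Delta$ of each other, the optimal worst-case test error is, up to logarithms,
\[
\boxed{\ \eps\approx\Delta\cdot(d/B)^{(K+1)/2}\ }
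\]
So the error decays as $1/B$ for one model, $1/B^2$ for three, and $1/B^3$ for five. We contribute the following.
\begin{itemize}
\item \textbf{Tradeoff:} We prove the law above, and its analogue for VC classes at $\Delta=1$ (Theorem~\ref{thm:law}). The lower bound needs only two clients and allows any number of rounds.
\item \textbf{Characterization:} For any model class and output class of finite VC dimension, we lower bound communication by a number $\tau$ whose definition mentions neither clients nor protocols. This needs logarithmically many clients. On finite input spaces we prove an upper bound that is also linear in $\tau$ (Theorem~\ref{thm:char}).
\item \textbf{Neural networks:} The exponent $2/(K+1)$ is exact for ReLU networks with first hidden width $m$, second hidden width above $m$, and input dimension above $m(K+1)/2$ (Theorem~\ref{thm:nets}).
\item \textbf{Critical size:} On its hardest subclasses, every VC class follows this exponent up to a critical $K$, where the cost drops to polylogarithmic. For ReLU networks on $p$-dimensional algebraic data, $2p+1$ voters always achieve polylogarithmic cost, and this number is optimal (Theorem~\ref{thm:crit}).
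\end{itemize}
Our protocols upload some raw examples and use exact empirical risk minimization, so we make no claim about privacy or running time. Our lower bounds also cover algorithms that send only finite-precision gradients or weights.

\section{Related Work}
\paragraph{Ensembles in FL} Besides \cite{shi}, ensembles have been used for one-shot FL \cite{guha}, with learned aggregators \cite{fens}, with distillation \cite{fedbe}, and with communication-efficient optimizers \cite{parfenov}. These works design algorithms. We ask what no algorithm can do with a given number of members.

\paragraph{Distributed PAC learning} Distributed boosting learns a VC class from $O(d\log(1/\eps))$ transmitted examples, using a number of voters that grows as $\eps\to0$ \cite{bbfm,daume}. Kane, Livni, Moran and Yehudayoff \cite{klmy}, whose cost model we adopt, showed that a single model can require $\tilde\Omega(1/\eps)$. They also characterized the closed classes for which a single model is cheap, and proved a tradeoff between communication and the number of \emph{rounds}. To our knowledge, no polynomial lower bound was known for any fixed $K\ge3$ with unrestricted rounds. The \emph{upper} bound $\tilde O(d\eps^{-2/(K+1)})$ can also be obtained by running Freund's boost-by-majority \cite{freund} in the manner of \cite{bbfm}, and we do not claim it as new. In centralized learning, three voters are already optimal and improve on one by at most a logarithm \cite{aden,rawal}.

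\paragraph{Helly numbers} Dual Helly numbers govern learning from equivalence queries with a restricted output class \cite{balcazar,hlm}. Hanneke, Livni and Moran \cite{hlm} showed that in that setting a number of voters proportional to the dual VC dimension suffices. Our $\tau$ is an accuracy-dependent relative of these numbers and of the projection number of \cite{bhmz}. Lemma~\ref{lem:sparse} is a probabilistic counterpart of Matou\v{s}ek's fractional Helly theorem \cite{matousek}. The $j$-stars of Section~\ref{sec:crit} appear for $j=1$ in \cite{hy} and for $j=2$ in \cite{dsw}.

\section{Fed-snapshot}
\subsection{Training through Randomized Reporting}
An example is a pair $z=(x,y)$ with $x\in\mathcal X$ and $y\in\{\pm1\}$. The model class $\HH$ consists of maps $\mathcal X\to\{\pm1\}$ and has VC dimension $d$, with $1\le d<\infty$. Client $i\in[N]$ holds a finitely supported distribution $D_i$ on examples. The test distribution is $\bar D=\frac1N\sum_iD_i$, and $\err_D(g)=\Pr_D[g(x)\ne y]$. The input is \emph{realizable} if $\err_{\bar D}(h)=0$ for some $h\in\HH$. It has \emph{heterogeneity at most $\Delta$} if any two $D_i$ are within total variation distance $\Delta$.

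\paragraph{Protocols} A protocol may use public and private coins, and is defined on all inputs. At each step, the transcript and the public coins select a client. That client uploads one \emph{symbol}, which is a bit or an example from the support of its distribution. Everyone sees the transcript for free. Finally the server outputs a member of an output class $\GG\supseteq\HH$, as a function of the transcript and the public coins. The cost is the worst-case number of symbols.

\paragraph{Objective} Let $\Comm_\GG(\eps,\Delta)$ be the least cost of a protocol whose output satisfies $\err_{\bar D}\le\eps$ with probability at least $2/3$, on every realizable input of heterogeneity at most $\Delta$. We omit $\Delta$ when it equals $1$. Throughout, $\eps\le1/10$ and
\[
K=2j-1
\]
is odd. We write $\Comm_K$ when $\GG$ consists of the majority votes of $K$ members of $\HH$, with repetitions allowed.

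\paragraph{Model training} Algorithm~\ref{alg} sends one model to each client per round. A misclassified example is reported with a probability that doubles each time it is misclassified. The doubling is borrowed from Clarkson's algorithm \cite{clarkson}, and the incremental sampling from online set cover \cite{alon}.

\begin{algorithm}[h]
\caption{Fed-snapshot with parameters $n,T,K$}\label{alg}
\begin{algorithmic}[1]
\STATE Publicly choose $n$ independent uniform client indices. The $a$-th chosen client draws a fresh example $z_a$ and sets $c_a=0$.
\FOR{$t=1,\dots,T$}
\STATE Broadcast any $h_t\in\HH$ with the fewest errors on the multiset of examples uploaded so far.
\FOR{each $a$ such that $z_a$ is not yet uploaded and $h_t$ misclassifies it}
\STATE Upload $z_a$ with probability $\min\{1,2^{c_a}/n\}$, and increase $c_a$ by $1$.
\ENDFOR
\STATE Each client closes its turn with one bit.
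\ENDFOR
\STATE Output the majority vote of $K$ independent uniform draws from the snapshots $h_1,\dots,h_T$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Only the last line depends on $K$. For given $n$ and $T$, a larger ensemble requires no further uploads.
\end{remark}

\subsection{A Bayesian Variant}
Suppose that $\HH$ is finite and the input is realizable. Under a uniform prior, the posterior $Q$ is uniform on the set $V$ of models consistent with the uploads. Visit the clients cyclically. On its turn, a client uploads examples that the current $Q$ misclassifies with probability above $\alpha$, until it has none. Stop after the first full pass in which $V$ keeps at least half of its size.

Each upload removes at least an $\alpha$ fraction of $V$, and $V$ is never empty. Hence the cost is $O((N+1/\alpha)\log|\HH|)$. At the end, $Q$ misclassifies each example of each client with probability at most $2\alpha$. The vote of $K$ independent posterior samples therefore has expected error at most $\binom Kj(2\alpha)^j$. In \cite{shi}, the members are interpreted as samples from a common posterior. By Theorem~\ref{thm:law}, ensembles of this kind attain the optimal worst-case exponent.

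\section{Generalization at a Fixed Communication Budget}
Below, $c$ and $C$ are positive absolute constants, and a subscript $K$ allows dependence on $K$. Tildes hide polylogarithmic factors and constants that depend on $K$ and on any class or architecture declared fixed. We call $N$ \emph{moderate} if $32\ln(1/\eps)\le N\le\mathrm{polylog}(1/\eps)$. The proofs are in the Appendix.

\subsection{The tradeoff between voters and communication}
\begin{theorem}\label{thm:alg}
Fix the $n$ examples in Algorithm~\ref{alg}. Let $\OPT$ be the least number of them misclassified by a model of $\HH$, let $\Pi\le(n+1)^d$ be the number of labelings that $\HH$ induces on them, and put $L=\lceil\log_2n\rceil+1$.
\begin{enumerate}
\item[(a)] The expected number of symbols is at most $T(N+1+2\ln\Pi+2\,\OPT)$.
\item[(b)] If $\OPT=0$, each of the $n$ examples is misclassified by at most $L$ snapshots.
\item[(c)] The expected training error of the vote is at most $(8L/T)^j+8\,\OPT/n$.
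\end{enumerate}
\end{theorem}

The next theorem shows that no protocol has a better worst-case exponent.

\begin{theorem}\label{thm:law}
Let $N\ge2$ and $\lambda=\ln(Kd/\eps)$.
\begin{enumerate}
\item[(a)] Every class of VC dimension $d$ satisfies
\[
\Comm_K(\eps)\le C\lambda(N+d\lambda)\,\eps^{-2/(K+1)}.
\]
If $\HH$ is finite and $\Delta\ge\eps$, then also
\[
\Comm_K(\eps,\Delta)\le C\lambda(N+\log|\HH|)\,(\Delta/\eps)^{2/(K+1)}.
\]
\item[(b)] For every integer $d\ge1$, every $\Delta\in(0,1]$ and every $\eps\le c_K\Delta$, there is a class of VC dimension at most $C_Kd$, with $\log|\HH|\le d\log(\Delta/\eps)$, such that
\[
\Comm_K(\eps,\Delta)\ge \frac{c_K\,d}{\lambda}\,(\Delta/\eps)^{2/(K+1)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For finite classes, $K$ voters reduce the worst-case cost by a factor of about $(\Delta/\eps)^{(K-1)/(K+1)}$. The saving grows with heterogeneity and is at most polylogarithmic when $\Delta$ is of order $\eps$.
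\end{remark}

\subsection{A characterization for general aggregation rules}
For $0<\gamma\le1/2$, let $\tau_\GG(\gamma)$ be the supremum of $1/\alpha$ over those $\alpha\in(0,1]$ for which there are finitely supported distributions $D$ on examples and $Q$ on $\HH$ with
\begin{equation}\label{eq:tau}
\begin{aligned}
\Pr_{h\sim Q}[h(x)\ne y]&\le\alpha &&\text{for every }(x,y)\in\operatorname{supp}D,\\
\err_D(g)&\ge\gamma &&\text{for every }g\in\GG.
\end{aligned}
\end{equation}
A large $\tau$ means that a random model can be almost always right on each example of a data set that no permitted output fits. We have $1\le\tau_\GG(\gamma)\le1/\gamma$. For the first inequality, give one input both labels. For the second, note that some $h\in\HH\subseteq\GG$ has $\err_D(h)\le\alpha$.

\begin{theorem}\label{thm:char}
Let $\GG\supseteq\HH$.
\begin{enumerate}
\item[(a)] If $\GG$ has VC dimension $v<\infty$, $N\ge32\ln(1/\eps)$ and $600\eps\le\Delta\le1$, then
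\[
\Comm_\GG(\eps,\Delta)\ge\frac{c\,\tau_\GG(300\eps/\Delta)}{\ln(v/\eps)}-C.
\]
\item[(b)] If $\mathcal X$ is finite, of any size, then
\[
\Comm_\GG(\eps)\le C\ln(d/\eps)\big(N+d\ln(d/\eps)\big)\,\tau_\GG(\eps/20).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the proof of (a), each client deletes from $D$ the errors of about $1/\alpha$ random models, and so holds a long private list of models that fit its own data. If the lists share a model, the input is realizable. If they are disjoint, the deletions are independent, and the pooled data restore enough of $D$ that no output fits. A learning protocol must therefore detect whether the lists intersect.
\end{remark}

\subsection{Neural networks}
Fix a fully connected ReLU architecture with input dimension $p_0$, first hidden width $m$, any depth, and one real output. Let $\HH$ consist of the signs of its output over all real weights and biases, with $\operatorname{sign}0=+1$. Put $r=m$ if there is a second hidden layer of width above $m$, and $r=m-1$ otherwise.

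\begin{theorem}\label{thm:nets}
Let $r\ge1$, $N\ge32\ln(1/\eps)$ and $\eps\to0$.
\begin{enumerate}
\item[(a)] If $p_0>m(K+1)/2$, then $\Comm_K(\eps)=\tilde\Omega\big(\eps^{-\frac rm\cdot\frac2{K+1}}\big)$. If in addition $r=m$ and $N$ is moderate, then
\[
\Comm_K(\eps)=\tilde\Theta\big(\eps^{-2/(K+1)}\big).
\]
\item[(b)] If $\GG\supseteq\HH$ is the class of another fixed ReLU architecture, with first hidden width $q$ and $m\le q<p_0$, then $\Comm_\GG(\eps)=\tilde\Omega(\eps^{-r/q})$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $r=m$ and $p_0>Km$. An average of $K$ real-valued networks, as in \cite{shi}, is a network of first width $Km$. By (b) it costs $\tilde\Omega(\eps^{-1/K})$, so averaging can improve the exponent of voting by less than a factor of two. By (a) with $K=1$, any protocol that ends with one network of the original architecture costs $\tilde\Omega(1/\eps)$. Thus distillation cannot preserve the worst-case saving unless the server has further information, such as unlabeled data from $\bar D$.
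\end{remark}

\subsection{The critical ensemble size}\label{sec:crit}
A \emph{$j$-star of size $M\ge j$} consists of models $h_1,\dots,h_M\in\HH$ and, for every $j$-element set $S\subseteq[M]$, an example $z_S$ that $h_a$ misclassifies if and only if $a\in S$. Let $j^*$ be the least $j\ge1$ for which $j$-stars have bounded size, and put $K^*=2j^*-1$.

\begin{theorem}\label{thm:crit}
Let $K$ be fixed and odd, let $N$ be moderate, and let $\eps\to0$.
\begin{enumerate}
\item[(a)] Every fixed class $\HH$ of finite VC dimension has $K^*<\infty$. The supremum of $\Comm_K(\eps)$ over its subclasses, with target and voters taken from the subclass, is $\tilde\Theta(\eps^{-2/(K+1)})$ if $K<K^*$, and $O(N\ln(1/\eps))$ if $K\ge K^*$.
\item[(b)] Fix any ReLU architecture and a degree $b$. Suppose that the inputs lie in a real algebraic set of dimension at most $p$, defined by polynomials of degree at most $b$ (for example, $\R^p$). If $K\ge2p+1$, then $\Comm_K(\eps)=O(N\ln(1/\eps))$, uniformly over such sets.
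\item[(c)] If $K\le2p-1$, the architecture with input dimension $p+1$ and hidden widths $1$ and $2$ has $\Comm_K(\eps)=\tilde\Theta(\eps^{-2/(K+1)})$ on a set as in (b), with $b=4$, that depends on $\eps$.
\end{enumerate}
\end{theorem}

\section{Examples}
\paragraph{A toy example with learned aggregators} In the worst case, no rule for combining the $K$ predicted labels has a better exponent than voting. Let $M>K$ and $\mathcal X=[M]^j\times\{\pm1\}$. For $a\in[M]$, put $h_a(x,s)=-s$ if $a$ occurs in $x$, and $h_a(x,s)=s$ otherwise. Let $\GG$ consist of all Boolean functions of $K$ such models. Since $\HH$ induces at most $jn+1$ labelings on $n$ inputs, both classes have VC dimension bounded in terms of $K$.

Let $D$ be uniform on the inputs, with label $s$, and let $Q$ be uniform. The first line of \eqref{eq:tau} holds with $\alpha=j/M$. Given $g\in\GG$, partition the set $I$ of indices that it uses into parts $I_1,I_2$ of size at most $j$. Choose tuples $x_1,x_2$ that meet $I$ exactly in $I_1,I_2$. Every member of $g$ gives the same output on $(x_1,+1)$ and $(x_2,-1)$, so $\err_D(g)\ge1/(2M^j)$. For $M=\lfloor(600\eps)^{-1/j}\rfloor$ and $N\ge32\ln(1/\eps)$, Theorem~\ref{thm:char}(a) gives $\Comm_\GG(\eps)=\tilde\Omega(\eps^{-2/(K+1)})$.

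\paragraph{Linear models on fixed features} Let $\GG=\HH$ be the affine classifiers on $p$ fixed features. If $\alpha<1/(p+2)$ in \eqref{eq:tau}, any $p+2$ examples of $D$ are classified correctly by a common model. Each example is a convex constraint in $\R^{p+1}$, so Helly's theorem gives a model that fits all of $D$. Hence $\tau_\HH\le p+2$ at every accuracy. On finite input spaces, one model then suffices for cost polylogarithmic in $1/\eps$, in agreement with \cite{klmy}. The polynomial gain of Theorem~\ref{thm:nets} is therefore absent from the linearization of a fixed architecture.

\section{Conclusion \& Open Directions}
In realizable federated classification, each additional pair of voters raises the worst-case exponent of the test error in the communication budget by one. No interactive protocol can recover this gain with fewer voters. Three questions remain open here: the exact exponent for averages of real-valued networks, lower bounds for networks whose first layer is wider than the input, and the cost of attaining these rates under differential privacy.

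\appendix
\section{Proofs of Theorems \ref{thm:alg}--\ref{thm:crit}}
We first collect the tools. We then analyze the algorithm, prove the two general results on communication, and apply them to networks and to the critical size.

\subsection{Known results and helper lemmas}
By Sauer's lemma, $\HH$ induces at most $(n+1)^d$ labelings on $n$ inputs. Hence a fixed Boolean function of $k$ models induces at most $(n+1)^{kd}$. A fixed ReLU architecture defines a semi-algebraic family of finite VC dimension \cite{gj}.

\begin{lemma}[Vapnik--Chervonenkis; see {\cite[Theorem 5.1]{bbl}}]\label{lem:vc}
Let a family of sets have at most $\Gamma$ traces on any $2n$ points. Suppose that $D$ is finitely supported, or that $D$ is Borel and the family is semi-algebraic. Let $D_n$ be the empirical law of $n$ independent draws from $D$. With probability at least $0.9$, every set $F$ in the family satisfies
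\[
D(F)\le2D_n(F)+4\ln(40\Gamma)/n .
\]
\end{lemma}

\begin{lemma}[Disjointness \cite{gron,jayram}]\label{lem:disj}
Let $k\ge2$ players hold sets $A_1,\dots,A_k\subseteq[u]$. Either the sets are pairwise disjoint, or they share one element and are otherwise pairwise disjoint. A public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ uses at least $cu/k-C\log(uk)$ bits.
\end{lemma}
The subtracted term pays for replacing public coins by private ones \cite{newman}.

\begin{lemma}\label{lem:sparse}
Let $Z$ be a set of examples. Suppose that, for every $M$, any $M$ models produce at most $AM^p$ output vectors on the inputs of $Z$, where $A\ge1$. Let a finitely supported $Q$ misclassify each example of $Z$ with probability at most $\alpha$. Draw $k$ models independently from $Q$. The probability that more than $p$ of them misclassify a common example of $Z$ is at most $8Ak^{p+1}\alpha$.
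\end{lemma}
\begin{proof}
Draw $M=\lfloor1/(2\alpha)\rfloor$ further models. If the event occurs, fix an example that witnesses it. All the further models classify this example correctly with probability at least $1/2$. So the probability in question is at most twice the probability that some example has more than $p$ errors, all among the first $k$ of the $k+M$ draws.

Condition on the draws up to a uniformly random ordering. The examples of $Z$ define at most $2A(k+M)^p$ sets of erring draws. A set of more than $p$ draws falls within the first $k$ positions with probability at most $(k/(k+M))^{p+1}$. The total is at most $4Ak^{p+1}/(k+M)$, and $k+M\ge1/(2\alpha)$.
\end{proof}

\begin{lemma}\label{lem:cyl}
Let $q\ge1$, let $0<\theta<1$, and let $\mu_R$ be the uniform law on the sphere of radius $R$ about the origin of $\R^{q+1}$. If a Borel set $F$ is invariant under translations along a unit vector $e$, and $\mu_\theta(F)\ge\beta>0$, then $\mu_1(F)\ge\beta^2\theta^q/(4\sqrt q)$.
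\end{lemma}
\begin{proof}
The projection of $\mu_R$ onto $e^\perp$ has density $a_qR^{-q}(1-|u|^2/R^2)^{-1/2}$ on $|u|<R$, for a constant $a_q$. Also $\mu_\theta(|\langle x,e\rangle|<t\theta)\le t\sqrt q$. For $q\ge2$ this holds because a coordinate under $\mu_1$ has density at most $\sqrt{q/(2\pi)}$. For $q=1$ it is the inequality $\frac2\pi\arcsin t\le t$.

Take $t=\beta/(2\sqrt q)$. Outside this band, $F$ has $\mu_\theta$-mass at least $\beta/2$, and the projected density is at most $a_q\theta^{-q}/t$. So $F'=\{u\in F\cap e^\perp:|u|<\theta\}$ satisfies $a_q\operatorname{vol}(F')\ge\beta t\theta^q/2$. The projected density of $\mu_1$ is at least $a_q$ on $F'$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}
\paragraph{Number of uploads} Let $q_{t,a}$ be the conditional probability that $z_a$ is uploaded in round $t$. It is zero if $z_a$ was uploaded earlier or is classified correctly by $h_t$. For $E\subseteq[n]$, let $Y_t(E)$ count the examples of $E$ uploaded by the end of round $t$, and put
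\[
V_t(E)=\sum_{s\le t}\sum_{a\in E}q_{s,a},\qquad M_t(E)=e^{V_t(E)/2}\,2^{-Y_t(E)} .
\]
The uploads in a round are conditionally independent, and $1-q/2\le e^{-q/2}$. Hence, for each fixed $E$, $M_t(E)$ is a supermartingale starting at $1$.

Let $E_t$ be the set of indices that $h_t$ misclassifies. It is one of $\Pi$ fixed sets, so $\E M_{t-1}(E_t)\le\Pi$. The choice of $h_t$ gives $Y_{t-1}(E_t)\le\OPT$. By Jensen's inequality,
\[
\E V_{t-1}(E_t)\le2\ln\Pi+2\,\OPT .
\]
Suppose $a\in E_t$ is not yet uploaded and has counter $c_a$. Its earlier nonzero upload probabilities were $1/n,2/n,\dots,2^{c_a-1}/n$, so $q_{t,a}\le1/n+\sum_{s<t}q_{s,a}$. Summing over $a$, the expected number of uploads in round $t$ is at most $1+\E V_{t-1}(E_t)$. Adding the $N$ closing bits proves (a).

\paragraph{Training error} At its $L$-th misclassification, an example is uploaded with certainty. If $\OPT=0$, it is never misclassified after its upload. This proves (b).

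In general, let $T\rho_a$ count the misclassifications of $z_a$ after its upload. Each snapshot errs on at most $\OPT$ uploaded examples, so $\sum_a\rho_a\le\OPT$. A random snapshot errs on $z_a$ with probability $e_a\le L/T+\rho_a$. The vote therefore errs on $z_a$ with probability at most
\begin{equation}\label{eq:point}
\min\Big\{1,\binom Kje_a^j\Big\}\le\min\{1,4e_a\}^j\le(8L/T)^j+8\rho_a .
\end{equation}
Averaging over $a$ proves (c). \qed

\subsection{Proof of Theorem \ref{thm:law}}
\paragraph{Upper bounds} Take $n=\lceil(CKd/\eps)^2\rceil$ and $T=\lceil8L(40/\eps)^{1/j}\rceil$. The $n$ examples are independent draws from $\bar D$, and $\OPT=0$. By Theorem~\ref{thm:alg}, Markov's inequality and Lemma~\ref{lem:vc}, each of the following holds with probability at least $0.9$:
\begin{itemize}
\item the vote has training error at most $\eps/4$;
\item every vote of $K$ models has test error at most twice its training error plus $\eps/2$;
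\item at most $10T(N+1+2d\ln(n+1))$ symbols are sent.
\end{itemize}
We abort if the last bound would be exceeded. This proves the first claim.

For finite $\HH$, let client $1$ choose $h_t$ among the models that fit both the uploads and all of $\operatorname{supp}D_1$, and name it with $\lceil\log_2|\HH|\rceil$ bits. Such a model exists by realizability, and Theorem~\ref{thm:alg} applies with $\Pi\le|\HH|$. Now the vote can err only outside $\operatorname{supp}D_1$, on a set of $\bar D$-mass at most $\Delta$. By \eqref{eq:point}, its expected training error is at most $\Delta(8L/T)^j$. Take $T=\lceil8L(40\Delta/\eps)^{1/j}\rceil$ and conclude in the same way.

\paragraph{The hard class} Put $M=\lfloor d(\Delta/\eps)^{1/j}/32\rfloor$ and $u=M-d$. For small $c_K$ we have $u\ge M/2$. Let $\mathcal X=\{0,\dots,M\}^j$. For each $d$-element set $I\subseteq[M]$, put $h_I(x)=-1$ if some coordinate of $x$ lies in $I$, and $h_I(x)=+1$ otherwise. Then $|\HH|\le(eM/d)^d\le(\Delta/\eps)^d$. Any $v$ inputs involve at most $jv$ elements. If $v\ge d$ inputs are shattered, then $2^v\le(ejv/d)^d$, so the VC dimension is at most $C_Kd$.

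\paragraph{Reduction} Suppose a learning protocol has cost $B$, and let $A_1,A_2\subseteq[u]$ be as in Lemma~\ref{lem:disj}. Choose a public uniform permutation $\pi$ of $[M]$, and put
\[
J_i=\pi\big(A_i\cup\{u+1,\dots,M\}\big).
\]
Player $i$ simulates at least $N/3$ of the clients. Each of its clients puts mass $1-\Delta$ on the zero tuple, and spreads mass $\Delta$ uniformly over $(\{0,\dots,M\}\setminus J_i)^j$. All labels are $+1$. This input has heterogeneity at most $\Delta$ and is realized by $I=\pi(\{u+1,\dots,M\})$.

We claim that a vote of error at most $\eps$ has a member $h_I$ with $|I\cap J_1\cap J_2|\ge d/2$. Otherwise, each member has at least $d/4$ elements outside $J_i$ for some $i\in\{1,2\}$. Among the $2j-1$ members, some $j$ share the same $i$. The vote errs whenever, for each $k\le j$, the $k$-th coordinate lies in the $k$-th of these members. Its error is then at least
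\[
\frac\Delta3\Big(\frac d{4(M+1)}\Big)^j\ge\frac\Delta3\Big(\frac d{8M}\Big)^j\ge\frac{4^j\eps}3>\eps ,
\]
which proves the claim.

The players run the protocol. For each of the at most $Kd$ elements used by the output, they check with two bits whether its preimage under $\pi$ lies in $A_1\cap A_2$. This test never accepts disjoint sets.

Suppose that $A_1\cap A_2=\{a\}$. Conditionally on $(J_1,J_2)$, the element $\pi(a)$ is uniform on the $d+1$ elements of $J_1\cap J_2$, and it is independent of the simulated run. By the claim, the test accepts with probability at least $\frac23\cdot\frac{d/2}{d+1}\ge\frac16$. Seven independent repetitions reduce the error below $1/3$. A symbol can be encoded in $C_K\lambda$ bits, so Lemma~\ref{lem:disj} gives
\[
7(C_K\lambda B+2Kd)\ge cu/2-C\log(2u).
\]
When $\Delta/\eps$ exceeds a constant depending on $K$, this yields (b). \qed

\subsection{Proof of Theorem \ref{thm:char}}
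\paragraph{Preparing the witness} For (a), put $\gamma=300\eps/\Delta\le1/2$, and let $\alpha,D,Q$ satisfy \eqref{eq:tau}. Recall that $\alpha\ge\gamma$. We may assume $\alpha\le1/2$, since otherwise the additive constant covers the claim.

Draw $s=\lceil(Cv/\gamma)^2\rceil$ examples from $D$. By Lemma~\ref{lem:vc}, some outcome has an empirical law $D'$ with $\err_{D'}(g)\ge\gamma/4$ for all $g\in\GG$. Let $Z=\operatorname{supp}D'$ and fix $z_0\in Z$. Condition $Q$ on classifying $z_0$ correctly. The resulting law $Q'$ misclassifies each $z\in Z$ with probability at most $2\alpha$.

\paragraph{The clients} Put
\[
k=\lceil32\ln(24/\gamma)\rceil\le32\ln(1/\eps)\le N,\qquad u=\lfloor k/(8\alpha)\rfloor .
\]
Let $A_1,\dots,A_k\subseteq[u]$ be as in Lemma~\ref{lem:disj}. Draw $h_1,\dots,h_u$ independently from $Q'$ with public coins. Player $i$ forms
\[
R_i=\{z\in Z:\ h_a\text{ classifies }z\text{ correctly for all }a\in A_i\},
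\]
which contains $z_0$, and the distribution
\[
P_i=(1-\Delta)\delta_{z_0}+\Delta\,D'(\cdot\mid R_i).
\]
It simulates a fraction $w_i\ge1/(2k)$ of the clients and gives each of them $P_i$. The heterogeneity is at most $\Delta$, and $\bar D=\sum_iw_iP_i$. The players run a learning protocol of cost $B$ and obtain $g\in\GG$.

\paragraph{The two cases} If the sets share an element $a$, then $h_a$ fits every client. So $\err_{\bar D}(g)\le\eps$ with probability at least $2/3$.

Suppose instead that the sets are pairwise disjoint. At least $k/2$ players have $|A_i|\le2u/k\le1/(4\alpha)$. For a fixed $z\in Z$, each of these players has $z\in R_i$ with probability at least $1/2$. These events are independent, because the sets $A_i$ are disjoint. Call $z$ \emph{lost} if it lies in fewer than $k/8$ of the sets $R_i$. By the Chernoff bound, $z$ is lost with probability at most $e^{-k/32}\le\gamma/24$.

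By Markov's inequality, with probability at least $2/3$ the lost examples have $D'$-mass at most $\gamma/8$. Every other example satisfies $\bar D(z)\ge\Delta D'(z)/16$. On this event, every $g\in\GG$ has
\[
\err_{\bar D}(g)\ge\frac\Delta{16}\Big(\frac\gamma4-\frac\gamma8\Big)=\frac{300\eps}{128}>2\eps .
\]

\paragraph{Testing the output} In turn, each player writes $\lceil kw_i\err_{P_i}(g)/\eps\rceil$ in unary. The players reject as soon as the total exceeds $2k$, and accept otherwise. This takes at most $4k$ bits. They accept if $\err_{\bar D}(g)\le\eps$ and reject if $\err_{\bar D}(g)>2\eps$, so they solve disjointness with error at most $1/3$.

All transmitted examples lie in the known set $Z$, and $u/k\ge1/(16\alpha)$. By Lemma~\ref{lem:disj},
\[
B\lceil\log_2(s+2)\rceil+4k\ge\frac c{16\alpha}-C\log(uk).
\]
Each of $\log(s+2)$, $k$ and $\log(uk)$ is $O(\ln(v/\eps))$. Taking the supremum of $1/\alpha$ proves (a).

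\paragraph{Upper bound} For (b), put $\gamma=\eps/20$ and $\tau=\tau_\GG(\gamma)\le20/\eps$. Run the training loop of Algorithm~\ref{alg} with $n=\lceil(Cd/\eps)^3\rceil$ and $T=\lfloor L\tau\rfloor+1$. Let $U$ be the set of all examples in $\mathcal X\times\{\pm1\}$ that are misclassified by at most $L$ snapshots. The server knows $U$, and $U$ contains the sample by Theorem~\ref{thm:alg}(b).

A uniform snapshot misclassifies each example of $U$ with probability at most $L/T<1/\tau$. By the definition of $\tau$, every distribution on $U$ admits some $g\in\GG$ of error below $\gamma$. Since $\mathcal X$ is finite, von Neumann's minimax theorem gives a distribution on $\GG$ that misclassifies each example of $U$ with probability at most $\gamma$. The server outputs a draw from it. With probability at least $0.9$, its errors inside $U$ have $\bar D$-mass at most $\eps/2$.

The possible complements of $U$ have at most $(2n+1)^{dT}$ traces on $2n$ examples. By Lemma~\ref{lem:vc}, with probability at least $0.9$,
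\[
\bar D(U^c)=O\big(dL^2/(\eps n)\big),
\]
which is at most $\eps/2$ for our choice of $n$. Aborting at ten times the bound of Theorem~\ref{thm:alg}(a), with $\Pi$ replaced by $(n+1)^d$, loses a further probability of at most $0.1$. This proves (b). \qed

\subsection{Proof of Theorem \ref{thm:nets}}
We use the familiar fact that a narrow first layer is blind to some directions of the input (see, e.g., \cite{johnson}). In case (a), put $q=jm$ and let $\GG$ be the class of votes. In both cases $r\le q<p_0$, and we restrict the inputs to a subspace $\R^{q+1}$. For small $\theta>0$, let $D$ be the equal mixture of $\mu_\theta$ with label $-1$ and $\mu_1$ with label $+1$.

\paragraph{Every output has error at least of order $\theta^q$} Suppose $\err_D(g)<1/4$. Then $g=-1$ on at least half of the inner sphere. In case (a), some $j$ members are such that the set $F$ on which they all output $-1$ has $\mu_\theta(F)\ge2^{-K-1}$. In case (b), let $F=\{g=-1\}$.

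In both cases $g=-1$ on $F$, and membership in $F$ depends on at most $q$ linear functionals on $\R^{q+1}$. So $F$ is invariant along some direction. Lemma~\ref{lem:cyl} now shows that every $g\in\GG$ has $\err_D(g)\ge c_1\theta^q$, where $c_1>0$ does not depend on $\theta$.

\paragraph{A random network errs with probability at most of order $\theta^r$} For $u\in\R^r$, put
\[
\varphi(u)=\sum_{k=1}^r(u_k)_++\Big(-\sum_{k=1}^ru_k\Big)_+ .
\]
This function is continuous, positively homogeneous, and positive away from $0$. Hence $b_1|u|\le\varphi(u)\le b_2|u|$ for some $b_1,b_2>0$. Let $W$ be a uniformly random $r\times(q+1)$ matrix with orthonormal rows, and put
\[
h_W(x)=\operatorname{sign}\big(\varphi(Wx)-2b_2\theta\big).
\]

On the unit ball, $h_W$ agrees with a member of $\HH$. If $r=m-1$, the first layer computes the $r+1$ terms of $\varphi$. If $r=m$, the first layer computes $(Wx+\mathbf 1)_+=Wx+\mathbf 1$, and the second computes those terms. Any later layer carries the nonnegative number $\varphi(Wx)$ in one unit.

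Every $h_W$ is correct on the inner sphere. It errs at a unit vector $x$ only if $|Wx|<2b_2\theta/b_1$. Since $|Wx|^2$ has the $\mathrm{Beta}\big(\frac r2,\frac{q+1-r}2\big)$ law, this has probability at most $c_2\theta^r$, where $c_2$ does not depend on $\theta$ or $x$.

\paragraph{Conclusion} By Lemma~\ref{lem:vc}, we can replace $D$ by the empirical law of a large sample on which every $g\in\GG$ has error at least $c_1\theta^q/4$. The networks $h_W$ induce finitely many labelings on this sample, so their law can be replaced by a finitely supported one. Thus $\tau_\GG(c_1\theta^q/4)\ge\theta^{-r}/c_2$, that is, $\tau_\GG(\gamma)=\Omega(\gamma^{-r/q})$. Theorem~\ref{thm:char}(a) gives both lower bounds, and Theorem~\ref{thm:law}(a) gives the matching upper bound when $r=m$. \qed

\subsection{Proof of Theorem \ref{thm:crit}}
For the polylogarithmic bounds we run the training loop with $n=\lceil(CKd/\eps)^2\rceil$ and $T=O(L)$. By the first part of the proof of Theorem~\ref{thm:law}, it suffices to obtain a vote with zero training error with probability at least $0.9$. The cost is then $O(L(N+L))=O(N\ln(1/\eps))$. As before, $U$ denotes the set of examples misclassified by at most $L$ snapshots, and it contains the sample.

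\paragraph{Parts (b) and (c)} The label given by a ReLU network is determined by the signs of boundedly many affine functions of $x$. These are the preactivations and the output under each possible activation pattern. On an algebraic set of dimension at most $p$, any $s$ affine functions realize $O(s^p)$ sign patterns, with a constant depending only on the ambient dimension and on $b$ \cite{bpr}.

Hence Lemma~\ref{lem:sparse} applies to the sample with some constant $A$, with $k=K$, and with $\alpha=L/T$. Take $T=\lceil80AK^{p+1}L\rceil$. With probability at least $0.9$, each sampled example is misclassified by at most $p<K/2$ voters. This proves (b).

For (c), use the proof of Theorem~\ref{thm:nets} with $m=r=1$ and $q=j\le p$. Its hard inputs lie in the $p$-dimensional set
\[
\{x\in\R^{p+1}:(|x|^2-1)(|x|^2-\theta^2)=0\}.
\]

\paragraph{Finiteness of $K^*$} Now put $p=2^{d+1}$. The dual class of $\HH$ has VC dimension below $p$ \cite{assouad}, so any $M$ models produce at most $AM^p$ output vectors, with $A=2^p$. A $j$-star of size $M$ requires $\binom Mj\le2AM^p$. Hence $j^*\le p+1$.

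For $s\ge2$, an $s$-star of size $M$ yields an $(s-1)$-star of size $M-1$: discard $h_M$ and use the examples $z_{S\cup\{M\}}$. So $j$-stars have bounded size for all $j\ge j^*$.

\paragraph{Below the critical size} If $j<j^*$, take a $j$-star of size $M=\lfloor(300\eps)^{-1/j}\rfloor$, and let the subclass consist of its models. Let $D$ be uniform on the examples $z_S$, and let $Q$ be uniform on the models, so that $\alpha=j/M$. The indices of the first $j$ members of any vote lie in some $S$, and the vote errs on $z_S$. Its error is thus at least $M^{-j}\ge300\eps$. Theorem~\ref{thm:char}(a) gives the lower bound, and Theorem~\ref{thm:law}(a) gives the upper bound.

\paragraph{From the critical size on} Let $j\ge j^*$, let $M_0$ bound the size of $j$-stars in $\HH$, and put $M_1=M_0+p+K$. By Ramsey's theorem there is a constant $k$ with the following property. However the subsets of $[k]$ of size at most $p$ are colored with two colors, there is a set of $M_1$ indices on which the color depends only on the size of the subset.

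Run the training loop on any subclass, with $T=16Ak^{p+1}L$. By Lemma~\ref{lem:sparse}, there is a list of $k$ snapshots such that no example of $U$ is misclassified by more than $p$ of them. Color a subset of this list according to whether its members have a common error in $U$. Let $I$ be a set of $M_1$ indices as above.

Let $s\le p$ be the largest number of members of $I$ that misclassify a common example of $U$. Suppose that $s\ge j$. Then every $s$-element subset of $I$ has a common error in $U$, and by maximality no other member of $I$ shares that error. So $I$ forms an $s$-star. It yields a $j$-star of size $M_1-(s-j)>M_0$, a contradiction.

Hence $s<j$, and any $K$ members of $I$ vote correctly on all of $U$. The server knows the snapshots and $U$, so it can select such a vote without further communication. This vote has zero training error, which proves (a). \qed

\end{document}
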